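\documentclass[11pt]{amsart}
\usepackage{amsfonts,amsmath,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\def\x{\mathbf{x}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\om{\mathbf{\Omega}}
\def\lf{\underline{f}}
\def\lth{\underline{\theta}}
\def\uth{\overline{\theta}}
\def\eps{\varepsilon}

\begin{document}
\title[Tri-diagonal matrices of dimension-free size]{Matching multivariate
upper bounds with tri-diagonal matrices of dimension-free size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two eigenvalue problems give upper bounds on the minimum of a polynomial $f$
on a box, ball or sphere of $\R^n$. One is multivariate, of size
$\binom{n+r}{r}$. The other is tri-diagonal and comes from the pushforward of
the uniform measure by $f$. We ask which size of the tri-diagonal matrix
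guarantees, in every dimension, a bound at least as good as the multivariate
one. For large $r$ this size is polynomial in $r$ in degrees $2$ and $3$, and
exponential in a power of $r$ in degrees $4$ and $5$. From degree $6$ on, no
such size exists. If a loss of $\eps$ standard deviations of $f$ is allowed,
with $\eps$ not too small, the first two sizes are $\Theta(r^2/\eps)$ and
$\exp\Theta(r/\sqrt\eps)$, also on the discrete hypercube. On the simplex the
three regimes occur in degrees $1$, $2$ and $3$.
\end{abstract}
\maketitle

\section{Introduction}

This paper measures what is lost when the multivariate eigenvalue problem of
Lasserre \cite{L11} is replaced with the tri-diagonal one of \cite{L19}. The
attraction of the second problem is that its size does not involve the number
$n$ of variables. But this is a gain only if one does not have to raise its
order with $n$ to recover the quality of the first. We are thus led to ask:

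\begin{quote}\emph{Given $r$ and $d$, is there a size of the tri-diagonal
matrix which does as well as the multivariate bound of order $r$, for all
polynomials of degree $d$ in any number of variables? If so, how large is
it?}\end{quote}

We answer this on the ``simple'' sets of \cite{L19}. The answer depends on
$d$, and it changes twice as $d$ grows.

\subsection*{Background}
Let $\lambda$ be a probability measure with compact support
$\om\subset\R^n$, write $\E[g]=\int g\,d\lambda$, and let $\lf$ be the minimum
on $\om$ of a continuous function $f$. The two upper bounds on $\lf$ are
\begin{align}
\lth_r&=\min\,\{\,\E[fP^2]:\ \E[P^2]=1,\ P\in\R[\x]_r\,\},\label{theta}\\
\tau^\ell_k&=\min\,\{\,\E[f\,p(f)^2]:\ \E[p(f)^2]=1,\ p\in\R[t]_k\,\},
\label{tau}
\end{align}
where the subscripts bound the degrees. Maximizing instead defines $\uth_r$
and $\tau^u_k$. As shown in \cite{L19}, $\tau^\ell_k$ and $\tau^u_k$ are the
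extreme eigenvalues of the $(k+1)\times(k+1)$ truncation $J_k$ of the Jacobi
matrix of the pushforward $\#\lambda$ of $\lambda$ by $f$.

If $f$ is a polynomial of degree $d$, then $\lth_{kd}\le\tau^\ell_k$
\cite{SL21}. Our question concerns the opposite direction, for which the
evidence is mixed. In the experiments of \cite[Table 1]{L19} and
\cite[Section 4]{SL21}, $\tau^\ell_r$ is often better than $\lth_r$. On the
other hand, Slot and Laurent \cite{SL21} showed that $\lth_r$ converges much
faster than $\tau^\ell_r$ for high even powers of $x$ on $[-1,1]$. For the
Gaussian measure, $\lth_r-\lf=O(1/r)$ whenever the minimum is attained
\cite{GKK}, while Slot and Wiedmer \cite{SW} proved that $\tau^\ell_k$ does
not converge to $\lf$ for $f=x^2+x^6$.

On simple sets one knows that $\lth_r-\lf=O(1/r^2)$ \cite{dKL20,dKL22,SL22}.
For a large class of sets $\tau^\ell_k-\lf=O(\log^2k/k^2)$ \cite{SL21}, and
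the role of the logarithm is studied in \cite[Section 18]{Z}. These rates
concern a fixed dimension. They do not compare the two bounds when $r$ is
small with respect to $n$, in which case both may be far from $\lf$. We are
not aware of an earlier comparison in this direction that is uniform in $n$.

\subsection*{Contribution}

{\bf I.} We show that there are three regimes, summarized in
Table~\ref{tab}. For instance, for every cubic on a box, whatever $n$, a
tri-diagonal matrix of size polynomial in $r$ is at least as good as the
multivariate matrix of size $\binom{n+r}{r}$. For quartics a dimension-free
size still exists, but it cannot be polynomial. When a small loss is
tolerated, our upper and lower estimates match.

\begin{table}[h]
\begin{tabular}{|c|c|c|c|}
\hline
box, ball, sphere & simplex & loss of $\eps$ std.\ dev. & no loss\\ \hline
$d=2,3$ & $d=1$ & $\Theta(r^2/\eps)$ & between $cr^3$ and $Cr^8$\\ \hline
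$d=4,5$ & $d=2$ & $\exp\Theta(r/\sqrt\eps)$ &
between $e^{cr^2}$ and $e^{Cr^6}$\\ \hline
$d\ge6$ & $d\ge3$ & $\infty$ & $\infty$\\ \hline
\end{tabular}
\medskip
\caption{Size needed to match $\lth_r$ in all dimensions. The ranges of $r$
and $\eps$ are given in Theorems \ref{th1} and \ref{th2}.}\label{tab}
\end{table}

{\bf II.} We show that the difficulty comes from looking at one end of the
spectrum only. On the box, ball, sphere and hypercube, for every continuous
$f$, one has $\uth_r-\lth_r\le3(\tau^u_r-\tau^\ell_r)$, with the same order
$r$ on both sides. The bound $\tau^\ell_k$ can be poor because $p(f)$ must
stay small over the whole upper tail of $f$, whereas $P(\x)$ can ignore the
variables that produce this tail.

The thresholds are reminiscent of results of Berg \cite{Berg} and Slud
\cite{Slud} on moment determinacy of polynomials in Gaussian variables.
Indeed two of our estimates are quantitative forms of the classical arguments
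of Carleman and Krein for the moment problem. The observation that a sextic
in a Gaussian variable defeats the pushforward bounds is due to \cite{SW}.
For small $\eps$, the case $d\ge6$ can also be derived from their example,
through the limit used in Section~\ref{sec-lower}.

\section{Main result}

\subsection{Notation, definitions and preliminary results}
Throughout, $c$ and $C$ are positive absolute constants which may change from
line to line. We write $\|g\|_q$ for the norm of $L^q(\lambda)$, and
$g_\pm=\max(\pm g,0)$. The standard deviation $s(f)=\|f-\E[f]\|_2$ is the
first off-diagonal entry of $J_k$. If $f$ takes at most $k$ values, $J_k$
stands for the whole (finite) Jacobi matrix. By \eqref{tau},
\begin{equation}\label{pos}
\tau^\ell_k\ge a\quad\Longleftrightarrow\quad
\E[(f-a)\,p(f)^2]\ge0\quad\forall p\in\R[t]_k.
\end{equation}

\subsection*{Simple sets}
We consider five families indexed by $n$, each with its uniform probability
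measure $\lambda$: the box $[-1,1]^n$, the unit ball, the sphere
$\mathbb{S}^{n-1}$ with $n\ge3$, the discrete hypercube $\{-1,1\}^n$, and the
simplex $\{\x\ge0:\sum_ix_i\le1\}$. The first four are called
\emph{symmetric}. We use three classical representations.
\begin{itemize}
\item Keeping $n$ coordinates maps the uniform measure of $\mathbb{S}^{n+1}$
to that of the ball.
\item Hence the uniform measure of the box is a linear image of that of
$(\mathbb{S}^2)^n$.
\item The quadratic map $x_i=y_{2i-1}^2+y_{2i}^2$, $i\le n$, sends the
uniform measure of $\mathbb{S}^{2n+1}$ to that of the simplex.
\end{itemize}

\subsection*{Hypercontractivity}
On a symmetric simple set,
\begin{equation}\label{hyp}
\|P\|_q\le(q-1)^{r/2}\,\|P\|_2\qquad\forall P\in\R[\x]_r,\ q\ge2.
\end{equation}
For the hypercube this is due to Bonami \cite{Bon}. On a sphere, Beckner
\cite{Beck} proved that the operator which multiplies harmonics of degree $i$
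by $(q-1)^{-i/2}$ is a contraction from $L^2$ to $L^q$. By Minkowski's
integral inequality, tensor products of such operators are contractions too.
This gives \eqref{hyp} on products of spheres, hence on the ball and the box.

Now let $P\in\R[\x]_r$ with $\|P\|_2=1$, let $g$ be bounded, and let $j\ge1$
be an integer. H\"older's inequality and \eqref{hyp} with $q=4j/(2j-1)$ give
\begin{equation}\label{holder}
\E[\,|g|P^2]\le\Big(\frac{2j+1}{2j-1}\Big)^r\|g\|_{2j}
\le3^{r/j}\,\|g\|_{2j}.
\end{equation}

\subsection{Main result}
Fix one of the five families. For $\eps\ge0$, let $\kappa_d(r,\eps)$ be the
smallest $k$ such that
\begin{equation}\label{def}
\tau^\ell_k\le\lth_r+\eps\,s(f)\qquad
\mbox{for all $n$ and all $f\in\R[\x]_d$,}
\end{equation}
and put $\kappa_d(r,\eps)=\infty$ if there is no such $k$. This quantity is
non-decreasing in $d$ and non-increasing in $\eps$. Let
\[
m=\lfloor d/2\rfloor\ \mbox{ for the symmetric families},\qquad
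m=d\ \mbox{ for the simplex}.
\]

\begin{thm}\label{th1}
There are absolute constants $c,C,r_0$ such that the following holds for each
of the five families and all $r\ge r_0$.
\begin{enumerate}
\item[(a)] If $m=1$ and $r^{-1}\le\eps\le1$, then
$c\,r^2/\eps\le\kappa_d(r,\eps)\le C\,r^2/\eps$.
\item[(b)] If $m=2$ and $r^{-2}\le\eps\le1$, then
$c\,r/\sqrt\eps\le\log\kappa_d(r,\eps)\le C\,r/\sqrt\eps$.
\item[(c)] If $m\ge3$ and $0\le\eps\le1$, then $\kappa_d(r,\eps)=\infty$.
\end{enumerate}
The upper estimates hold for all $r\ge1$ and $e^{-r}\le\eps\le1$.
\end{thm}

Except on the hypercube, the tolerance can be removed altogether.

\begin{thm}\label{th2}
For the box, the ball, the sphere and the simplex, and for $r\ge r_0$,
\begin{align*}
c\,r^3\le\kappa_d(r,0)&\le C\,r^8&&\mbox{if $m=1$},\\
c\,r^2\le\log\kappa_d(r,0)&\le C\,r^6&&\mbox{if $m=2$}.
\end{align*}
The upper estimates hold for all $r\ge1$.
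\end{thm}

\begin{rem}
The exception is needed. On $\{-1,1\}^r$ the function $f=\sum_i2^ix_i$ takes
$2^r$ values. Here $\lth_r=\lf$, since the indicator of a point has degree
$r$. But $\tau^\ell_k=\lf$ requires a nonzero $p$ vanishing at the $2^r-1$
other values. So $\kappa_1(r,0)\ge2^r-1$ for the hypercube.
\end{rem}

The theorems are proved in the next three subsections. When both ends of the
spectrum are used, no assumption on the degree is needed.

\begin{prop}\label{two}
Let $f$ be continuous on a symmetric simple set and $r,k\ge1$. Then
$[\lth_r,\uth_r]$ is contained in the interval $[\tau^\ell_k,\tau^u_k]$
dilated by the factor $3^{r/k}$ about its midpoint. On the simplex the same
holds with $9^{r/k}$.
\end{prop}
\begin{proof}
Subtract a constant from $f$ so that $\tau^u_k=-\tau^\ell_k=\|J_k\|$. If
$e_0$ is the first basis vector, then $J_k^ke_0$ is the coefficient vector of
$t^k$ in the orthonormal basis of $L^2(\#\lambda)$. Hence
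$\|f\|_{2k}^{2k}\le\|J_k\|^{2k}$, and \eqref{holder} with $j=k$ gives the
claim. For the simplex, lift $f$ and $P$ to $\mathbb{S}^{2n+1}$, which
doubles the degree of $P$.
\end{proof}

\subsection{Sizes that suffice}
Both upper estimates come from the following statement.

\begin{prop}\label{key}
Let $\om$ be a symmetric simple set, $2\le d\le5$, and $f\in\R[\x]_d$ with
$s(f)=1$. Let $r\ge1$, let $P$ be optimal in \eqref{theta}, and put
$g=f-\lth_r-\eps$ with $0\le\eps\le1$. Assume that
\[
\E[g_-P^2]\ge2\delta\qquad\mbox{for some $0<\delta\le1$},
\]
and put $h=r+\log(1/\delta)$. If $\tau^\ell_k\ge\lth_r+\eps$, then
$k\le Ch^2/\delta$ when $m=1$, and $k\le\exp(Ch/\sqrt\delta)$ when $m=2$.
\end{prop}

\begin{proof}
Let $q_0\ge3$ be the constant of Lemma~\ref{odd} in the Appendix. We may
assume that $k\ge q_0+r^2$, since otherwise there is nothing to prove. By
\eqref{pos},
\begin{equation}\label{gpos}
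\E[g_-\,p(g)^2]\le\E[g_+\,p(g)^2]\qquad\forall p\in\R[t]_k.
\end{equation}

\emph{Step 1: mass below $-\delta$.} We have
$\E[g]=-\E[(f-\E[f])P^2]-\eps$. So \eqref{holder} with $j=r$ and \eqref{hyp}
give
\begin{equation}\label{mean}
|\E[g]|\le3\,\|f-\E[f]\|_{2r}+1\le Cr^{d/2}.
\end{equation}
Using \eqref{hyp} again, $\|g\|_4\le Cr^{d/2}$. We now argue as in the
Paley--Zygmund inequality. By \eqref{holder} with $j=1$ and Cauchy--Schwarz,
\[
\delta\le\E[(g_--\delta)_+P^2]\le3^r\|(g_--\delta)_+\|_2
\le3^r\|g\|_4\,\lambda(g\le-\delta)^{1/4}.
\]
Thus $\lambda(g\le-\delta)\ge e^{-Ch}$. Since also $\delta\ge e^{-h}$, it
follows from \eqref{gpos} that
\begin{equation}\label{test}
M^2\le e^{Ch}\,\E[g_+\,p(g)^2]
\end{equation}
whenever $p\in\R[t]_k$ satisfies $p\ge M>0$ on $(-\infty,-\delta]$.

\emph{Step 2: moments.} Let $g_e(\x)=(g(\x)+g(-\x))/2$. The polynomial
$g_e-\E[g]$ has degree at most $2m$. It is the orthogonal projection of
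$g-\E[g]$ on the even functions, so its $L^2$ norm is at most $1$. By
\eqref{hyp} and \eqref{mean}, $\|g_e\|_q\le q^m+Cr^{d/2}$ for $q\ge2$. Given
an integer $1\le q\le k$, apply Lemma~\ref{odd} to the smallest odd integer
that is at least $\max(q,q_0)$. This gives an absolute constant $B\ge1$ with
\begin{equation}\label{mom}
\|g\|_q\le B\,(q^m+r^{d/2}),\qquad q=1,\ldots,k.
\end{equation}
Put $l=\lfloor(k-1)/2\rfloor$, so that $k-1\le2l+1\le k$.

\emph{Step 3: the case $m=1$.} As $k\ge r^2$, \eqref{mom} gives
$\|g\|_{2l+1}\le R:=2Bk$. Take $p(t)=\mathrm{Ch}_l(1-t/(2R))$, where
$\mathrm{Ch}_l$ is the Chebyshev polynomial of the first kind. For $t\ge0$ we
have $|p(t)|\le\max(1,t/R)^l$, so
\[
\E[g_+\,p(g)^2]\le\|g\|_1+R^{-2l}\,\|g\|_{2l+1}^{2l+1}\le2R.
\]
Since $\mathrm{Ch}_l(1+y)\ge\frac12(1+\sqrt{2y})^l$ for $y\ge0$, we may take
$M=\frac12(1+\sqrt{\delta/R})^l$. Then $M^2\ge\frac14e^{c\sqrt{k\delta}}$,
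and \eqref{test} yields
\[
c\sqrt{k\delta}\le Ch+\log k\le(C+1)h+\log(k\delta).
\]
Hence $\sqrt{k\delta}\le Ch$.

\emph{Step 4: the case $m=2$.} Let $N=r^3$, $A=10\sqrt B$, and
$\mu_j=A(j+N)$. Define $p\in\R[t]_l$ by
\[
p(-z^2)=\frac12\prod_{j=1}^{2l}\Big(1+\frac z{\mu_j}\Big)
+\frac12\prod_{j=1}^{2l}\Big(1-\frac z{\mu_j}\Big).
\]
The right-hand side has nonnegative coefficients, and $\sqrt\delta\le\mu_j$.
So we may take $M=\frac12\prod_j(1+\sqrt\delta/\mu_j)$. Using
$\log(1+y)\ge y/2$ on $[0,1]$,
\begin{equation}\label{gain}
\log(4M^2)\ge\frac{\sqrt\delta}A\sum_{j=1}^{2l}\frac1{j+N}
\ge\frac{\sqrt\delta}A\,\log\frac k{N+1}.
\end{equation}
For $t\ge0$, the choice $z=\sqrt{-t}$ gives
$p(t)^2\le\prod_j(1+t/\mu_j^2)=:\sum_{i=0}^{2l}w_it^i$. Recall that
$\prod_{j\ge1}(1+t/j^2)=\sinh(\pi\sqrt t)/(\pi\sqrt t)$ and
$\sum_{j\ge1}(j+N)^{-2}\le1/N$. Comparing coefficients,
\[
w_i\le A^{-2i}\min\Big\{\frac{\pi^{2i}}{(2i+1)!},\ \frac1{i!\,N^i}\Big\}.
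\]
By \eqref{mom}, $\E[g_+^{i+1}]\le(2B)^{i+1}\big((i+1)^{2i+2}+N^{i+1}\big)$
for $i\le2l$. Moreover $(i+1)^{2i+2}/(2i+1)!\le(2i+2)(e/2)^{2i+2}$. Therefore
\[
\E[g_+\,p(g)^2]\le2B\sum_{i\ge0}50^{-i}
\Big((2i+2)\,\pi^{2i}\Big(\frac e2\Big)^{2i+2}+\frac N{i!}\Big)\le CN,
\]
because $(\pi e/2)^2<19$. As $\log(N+1)\le Ch$, \eqref{test} and \eqref{gain}
give $\log k\le Ch/\sqrt\delta$.
\end{proof}

\begin{proof}[Proof of the upper estimates in Theorem \ref{th1}]
Consider a symmetric family. If $s(f)=0$, then \eqref{def} is trivial.
Otherwise scale $f$ so that $s(f)=1$. Since $\E[gP^2]=-\eps$,
Proposition~\ref{key} applies with $\delta=\eps/2$, and $h\le3r$ when
$\eps\ge e^{-r}$. So the inequality in \eqref{def} can fail only if
$k\le Cr^2/\eps$ (for $m=1$) or $k\le\exp(Cr/\sqrt\eps)$ (for $m=2$).

Lifting $f$ from the simplex to $\mathbb{S}^{2n+1}$ doubles degrees and
preserves $\#\lambda$, hence also $\tau^\ell_k$ and $s(f)$. The multivariate
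bound of order $2r$ of the lift is at most $\lth_r$. Consequently
\begin{equation}\label{lift}
\kappa_d^{\rm simplex}(r,\eps)\le\kappa_{2d}^{\rm sphere}(2r,\eps)
\qquad\forall\eps\ge0,
\end{equation}
which settles the last family.
\end{proof}

\subsection{On exact domination}
To take $\eps=0$ we must know that the density $P^2$ cannot concentrate too
closely on a level set of $f$. The loss has to be polynomial in $r$ and
independent of $n$. Dimension-free inequalities of Remez type are often
obtained by localization on segments \cite{NSV}. We average over random
circles instead, in the spirit of the rotation argument of Maurey and Pisier
\cite{Pis}.

\begin{lem}\label{gap}
On the box, the ball and the sphere, for all $d,r\ge1$, $g\in\R[\x]_d$ and
$P\in\R[\x]_r$,
\[
\E[\,|g|P^2]\ge\tfrac12\,(12dr)^{-2d}\,\|g\|_1\,\E[P^2].
\]
\end{lem}
\begin{proof}
First let $G\ne0$ and $Q$ be real trigonometric polynomials of degrees at
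most $d$ and $r$, and let $\langle\cdot\rangle$ denote the mean over a
period. Write $|G(t)|=a\prod_j|e^{\mathrm{i}t}-z_j|$, with at most $2d$
factors. Since
\[
|e^{\mathrm{i}t}-z_j|\ge(1+|z_j|)\,|\sin((t-\arg z_j)/2)|,
\]
we have $|G(t)|\ge(12dr)^{-2d}\|G\|_\infty$ unless $t$ is within
$\pi/(12dr)$ of some $\arg z_j$. The excluded set has normalized measure at
most $1/(6r)$. As $\|Q\|_\infty^2\le(2r+1)\langle Q^2\rangle$, it carries at
most half of $\langle Q^2\rangle$. Thus
\begin{equation}\label{circle}
\langle|G|Q^2\rangle\ge\beta\,\|G\|_\infty\langle Q^2\rangle,\qquad
\beta:=\tfrac12(12dr)^{-2d}.
\end{equation}

By lifting, it is enough to prove the lemma on a product of spheres of
dimensions at least $2$. On one such sphere, let $(v_0,v_1,v_2)$ be a
uniformly random orthonormal triple. Let $2\alpha\in[0,\pi]$ be independent
of it, with the law of the angle between two independent uniform points. Put
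\[
\gamma(t)=\cos\alpha\;v_0+\sin\alpha\,(v_1\cos t+v_2\sin t).
\]
The law of the curve $\gamma$ is invariant under shifts of $t$, and each
$\gamma(t)$ is uniform. The pair $(\gamma(0),\gamma(\pi))$ has a
rotation-invariant law and makes the angle $2\alpha$, so its two points are
independent. On a product, take independent curves in the factors, and the
same properties hold.

Apply \eqref{circle} to $G=g\circ\gamma$ and $Q=P\circ\gamma$, and take the
expectation $\E_\gamma$ over $\gamma$. Since $\|G\|_\infty$ is unchanged by
shifts of $t$,
\begin{align*}
\E[\,|g|P^2]=\E_\gamma\langle|G|Q^2\rangle
&\ge\beta\,\E_\gamma\big[\|G\|_\infty\langle Q^2\rangle\big]
=\beta\,\E_\gamma\big[\|G\|_\infty Q(0)^2\big]\\
&\ge\beta\,\E_\gamma\big[|G(\pi)|\,Q(0)^2\big]=\beta\,\|g\|_1\,\E[P^2].
\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of the upper estimates in Theorem \ref{th2}]
On the box, ball or sphere, let $2\le d\le5$, $s(f)=1$ and $g=f-\lth_r$. From
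$\|g\|_2\le\|g\|_1^{1/3}\|g\|_4^{2/3}$ and \eqref{hyp} we get
$\|g\|_1\ge3^{-d}\|g\|_2\ge3^{-d}$. Since $\E[gP^2]=0$ for an optimal $P$,
Lemma~\ref{gap} gives
\[
\E[g_-P^2]=\tfrac12\,\E[\,|g|P^2]\ge c\,r^{-2d}.
\]
Proposition~\ref{key} now applies with $\eps=0$, $\delta=cr^{-2d}$ and
$h\le Cr$. It gives $\kappa_d(r,0)\le Cr^{2d+2}$ for $d=2,3$, and
$\log\kappa_d(r,0)\le Cr^{d+1}$ for $d=4,5$. For the simplex use
\eqref{lift}.
\end{proof}

\subsection{Sizes that are necessary}\label{sec-lower}
By monotonicity in $d$ we may assume that $m\in\{1,2,3\}$. Put
\[
S_1(k)=\sqrt k,\qquad S_2(k)=1+\log k,\qquad S_3(k)=1.
\]

\begin{prop}\label{lower}
There are absolute constants $c_1,r_0>0$ such that, for each of the five
families, $\kappa_d(r,\eps)>k$ whenever
\[
r\ge r_0,\qquad k\ge1,\qquad r^{-m}\le\eps\le1,\qquad
\sqrt\eps\,S_m(k)\le c_1r.
\]
\end{prop}

Solving for $k$ gives the lower estimates in Theorem~\ref{th1}(a) and (b).
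For $m=3$ and $\eps=1$ every $k$ is allowed, which gives (c). Finally
$\kappa_d(r,0)\ge\kappa_d(r,r^{-m})$ gives the lower estimates in
Theorem~\ref{th2}.

\begin{proof}
\emph{Step 1: a limit model.} Let $u$ be a standard exponential variable and
$\xi$ an independent standard Gaussian variable. In this proof $\E$ also
denotes their expectation. Each family carries, along a sequence of
dimensions $n\to\infty$, polynomials $u_n$ and $\xi_n$ whose joint moments
tend to those of $(u,\xi)$.

For the symmetric families take $\xi_n=y_0$ and $u_n=(y_1^2+y_2^2)/2$. Here
$y_i=\sqrt n\,x_{i+1}$ on the ball and the sphere. On the box and the
hypercube, $y_0,y_1,y_2$ are the sums over three disjoint blocks of $n/3$
coordinates, scaled to have variance $1$. In all cases the joint moments of
the $y_i$ tend to those of independent standard Gaussians.

For the simplex with $n$ odd take $u_n=nx_1$ and
$\xi_n=\sqrt n\sum_{i=2}^n(-1)^ix_i$. A uniform point can be written
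$x_i=E_i/\Sigma$, where $E_1,\ldots,E_{n+1}$ are independent standard
exponentials and their sum $\Sigma$ is independent of $\x$. All moments of
$\Sigma/n$ tend to $1$, so the claim follows from the convergence of moments
in the central limit theorem.

Let $\Lambda$ be an absolute constant fixed below, take $r_0\ge\Lambda^2$,
and put
\[
\eta=\Lambda\eps/\sqrt r\le\eps,\qquad F=u^m+\eta\,\xi,\qquad
f_n=u_n^m+\eta\,\xi_n\in\R[\x]_d.
\]
The moments of $f_n$ tend to those of $F$, whose Hankel matrices are positive
definite. Hence $\tau^\ell_k(f_n)\to\tau^\ell_k(F)$, and
$s(f_n)\to s(F)\le\sqrt{6!}+1<28$. It is therefore enough to show that
\begin{equation}\label{goal}
\limsup_n\ \lth_r(f_n)\le-30\,\eps\qquad\mbox{and}\qquad
\tau^\ell_k(F)\ge-\eps.
\end{equation}

\emph{Step 2: the multivariate bound.} Let $j=\lfloor r/3\rfloor\ge r/4$.
With $H_i$ the orthonormal Hermite polynomials, $P_1=(H_j-H_{j-1})/\sqrt2$
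satisfies $\E[P_1(\xi)^2]=1$ and $\E[\xi P_1(\xi)^2]=-\sqrt j$. Let $P_2$ be
the Laguerre polynomial
\[
L_j^{(m+1)}=\sum_{i=0}^jL_i^{(m)}=\sum_{i=0}^j\binom{j-i+m}{m}L_i^{(0)}.
\]
By orthogonality,
\[
\frac{\E[u^mP_2(u)^2]}{\E[P_2(u)^2]}
=\frac{\sum_{i\le j}(i+m)!/i!}{\sum_{i\le j}\binom{i+m}{m}^2}
\le C_0\,r^{-m}\le C_0\,\eps
\]
for an absolute constant $C_0$. The product $P_1(\xi_n)P_2(u_n)$ has degree
at most $3j\le r$. After normalization it is feasible in \eqref{theta}, so
$\limsup_n\lth_r(f_n)\le(C_0-\Lambda/2)\eps$. We fix $\Lambda=2C_0+60$.

\emph{Step 3: the tri-diagonal bound.} Let $p\in\R[t]_k$, $S=S_m(k)$, and
$I=\E[p(F)^2\,\mathbf{1}_{\{0\le\xi\le1\}}]$. As $F\ge0$ when $\xi\ge0$,
\begin{equation}\label{plus}
\E[(F+\eps)_+\,p(F)^2]\ge\eps I.
\end{equation}
Let $t\ge\eps$ and $y\in[0,1]$. Apply Lemma~\ref{growth} to the polynomial
$p(\cdot+\eta y)$ at the point $-(t+\eta y)$. Note that
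$\eps\le t+\eta y\le2t$ and $\eps^{-1/m}\le r$. Averaging in $y$ against the
Gaussian density, we obtain
\[
p(-t)^2\le C_1\,r\,\exp(C_1\sqrt t\,S)\,I\qquad\forall t\ge\eps,
\]
with $C_1$ absolute. On the event $F<-\eps$ we have $\eps<-F\le\eta|\xi|$.
There $\zeta:=\Lambda|\xi|/\sqrt r>1$, and
\[
\sqrt{-F}\,S\le\sqrt{\zeta\eps}\,S\le\zeta^2c_1r=c_1\Lambda^2\xi^2.
\]
With $c_1=1/(4C_1\Lambda^2)$ it follows that
\begin{align*}
\E[(F+\eps)_-\,p(F)^2]
&\le C_1r\eta\,I\;
\E\big[|\xi|\,e^{\xi^2/4}\,\mathbf{1}_{\{|\xi|>\sqrt r/\Lambda\}}\big]\\
&\le2C_1r\,e^{-r/(4\Lambda^2)}\,\eps I.
\end{align*}
If $r_0$ is large enough, this is at most $\eps I$. Together with
\eqref{plus} and \eqref{pos}, this proves \eqref{goal}.
\end{proof}

\subsection*{Discussion}
Proposition~\ref{two} partly accounts for the experiments of \cite{L19,SL21}.
At equal order, the spectrum of the tri-diagonal matrix is always at least
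one third as wide as that of the multivariate one (one ninth on the simplex).
The examples $u^m+\eta\xi$ show what can go wrong at one end. The
multivariate density lowers $\xi$ at no cost to $u$, whereas a density
$p(f)^2$ cannot tell the two apart.

Our results concern the size of the eigenvalue problem. Forming $J_k$ still
requires the moments $\E[f^j]$ for $j\le2k+1$, whose cost depends on $n$ and
on the structure of $f$. We make no claim about total running time.

\section{Appendix}

The first lemma explains why, on symmetric sets, degrees $3$ and $5$ behave
like degrees $2$ and $4$. A dominant odd part would create a lower tail
almost as long as the upper one, and $J_k$ would detect it.

\begin{lem}\label{odd}
There are absolute constants $q_0\ge3$ and $C$ with the following property.
Let $\om$ be a symmetric simple set, and let $g\in\R[\x]_5$ satisfy
$\E[g\,p(g)^2]\ge0$ for all $p\in\R[t]_k$. Then its even part $g_e$ satisfies
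$\|g\|_q\le C\|g_e\|_q$ for every odd $q$ with $q_0\le q\le k+1$.
\end{lem}
\begin{proof}
Write $q=2j+1$ and scale $g$ so that $\|g\|_q=1$. Applying \eqref{hyp} to
$g^j$ with exponent $8$ gives $\|g\|_{8j}\le7^{5/2}\|g\|_{2j}\le130$. Hence
$\E[|g|^{4j+1}]\le K^{2j}$ with $K=130^3$.

Take $p(t)=t^j(1-t/K)^j$, of degree $2j\le k$. Since
$(1-t/K)^{2j}\le1+(t/K)^{2j}$ for $t\ge0$, the hypothesis gives
\[
\E\big[g_-^q(1+g_-/K)^{2j}\big]\le\E[g_+^q]+K^{-2j}\,\E[g_+^{4j+1}]\le2.
\]
Separating the cases $g_-\le1/2$ and $g_->1/2$, we get
\[
\E[g_-^q]\le2^{-q}+2\Big(1+\frac1{2K}\Big)^{1-q}
\le3\Big(1+\frac1{2K}\Big)^{1-q}.
\]
The choice $p(t)=t^j$ shows that $\E[g_+^q]\ge1/2$. Therefore
\[
\|g_+\|_q-\|g_-\|_q\ge2^{-1/q}-3^{1/q}\Big(1+\frac1{2K}\Big)^{1/q-1}.
\]
The right-hand side tends to $1/(2K+1)$ as $q\to\infty$, so it exceeds
$1/(4K)$ for $q\ge q_0$. On the other hand, $g(\x)=2g_e(\x)-g(-\x)$ implies
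$g_+(\x)\le2|g_e(\x)|+g_-(-\x)$. By symmetry of $\lambda$,
$\|g_+\|_q-\|g_-\|_q\le2\|g_e\|_q$. Thus $\|g_e\|_q\ge1/(8K)$.
\end{proof}

The second lemma is a finite-degree form of Krein's logarithmic integral
argument.

\begin{lem}\label{growth}
Let $u$ be a standard exponential variable, $m\in\{1,2,3\}$ and $k\ge1$. For
every polynomial $p$ of degree at most $k$ and every $t>0$,
\[
p(-t)^2\le C\,t^{-1/m}\exp\big(C\sqrt t\,S_m(k)\big)\,\E[p(u^m)^2].
\]
\end{lem}
\begin{proof}
Put $Q(y)=p(y^m)$ and $D=mk$, and normalize so that
$\int_0^\infty Q^2e^{-y}dy=1$. The Laguerre polynomials
$L_j^{(0)}(y)=\sum_i\binom ji(-y)^i/i!$ are orthonormal for $e^{-y}dy$. For
$j\le D\le y$ they satisfy $|L_j^{(0)}(y)|\le2^Dy^D/D!\le(2ey/D)^D$. Hence
$Q(y)^2\le(D+1)(2ey/D)^{2D}$ for $y\ge D$. Define
\[
\begin{array}{lll}
w(y)=e^{-y},&\psi(y)=y&\mbox{if $y\le D$},\\
w(y)=y^{-2}(2ey/D)^{-2D},\quad&\psi(y)=D+D\log(y/D)\quad&\mbox{if $y>D$}.
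\end{array}
\]
Then $\int_0^\infty Q^2w\,dy\le3$ and $\log(1/w)\le6\psi$.

The Poisson integral of $\log|p(z^2)|$ over the real line dominates its value
at $z=\mathrm{i}\sqrt t$, as one checks on each linear factor. After the
substitution $z=y^{m/2}$ this reads
\[
\log p(-t)^2\le\int_0^\infty\rho_t\,\log Q^2\,dy,\qquad
\rho_t(y)=\frac m\pi\,\frac{\sqrt t\;y^{m/2-1}}{y^m+t},
\]
where $\rho_t$ is a probability density on $(0,\infty)$. By Jensen's
inequality, $\int\rho_t\log(Q^2w/\rho_t)\le\log3$. Consequently
\[
\log p(-t)^2\le\log3+\int\rho_t\log\rho_t+6\int\psi\,\rho_t.
\]
Since $\rho_t(y)=t^{-1/m}\rho_1(t^{-1/m}y)$, the first integral equals a
finite constant minus $\frac1m\log t$. For the second,
\begin{align*}
\int\psi\,\rho_t
&\le1+\frac m\pi\sqrt t\int_1^\infty\psi(y)\,y^{-m/2-1}dy\\
&\le1+C\sqrt t\,\Big(\int_1^Dy^{-m/2}dy+D^{1-m/2}\Big)
\le1+C\sqrt t\,S_m(k).\qedhere
\end{align*}
\end{proof}

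\section{Conclusion}

On the box, the ball and the sphere, a tri-diagonal matrix of dimension-free
size matches the multivariate bound of every given order exactly when the
degree is at most five. The size can be taken polynomial in the order exactly
when the degree is at most three. On the simplex the corresponding degrees
are two and one.

Three points are left open. For $\eps=0$ we have identified the type of
growth, but the exponents in Theorem~\ref{th2} do not match. For $m\ge3$ we
have not determined how fast the size must grow with $n$. Lastly, on the
discrete hypercube we do not know whether $\kappa_d(r,0)$ is finite for
$d\le5$.

\begin{thebibliography}{99}
\bibitem{Beck} W. Beckner, Sobolev inequalities, the Poisson semigroup, and
analysis on the sphere $S^n$, \emph{Proc. Natl. Acad. Sci. USA} 89 (1992),
4816--4819.
\bibitem{Berg} C. Berg, The cube of a normal distribution is indeterminate,
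\emph{Ann. Probab.} 16 (1988), 910--913.
\bibitem{Bon} A. Bonami, \'Etude des coefficients de Fourier des fonctions de
$L^p(G)$, \emph{Ann. Inst. Fourier} 20 (1970), 335--402.
\bibitem{dKL20} E. de Klerk and M. Laurent, Worst-case examples for
Lasserre's measure-based hierarchy for polynomial optimization on the
hypercube, \emph{Math. Oper. Res.} 45 (2020), 86--98.
\bibitem{dKL22} E. de Klerk and M. Laurent, Convergence analysis of a
Lasserre hierarchy of upper bounds for polynomial minimization on the sphere,
\emph{Math. Program.} 193 (2022), 665--685.
\bibitem{GKK} S. Gribling, I. Klep and P. Kumar, Convergence rates for
Lasserre's upper-bound hierarchy on $\R^d$ with Gaussian measure,
arXiv:2610.22030.
\bibitem{L11} J.B. Lasserre, A new look at nonnegativity on closed sets and
polynomial optimization, \emph{SIAM J. Optim.} 21 (2011), 864--885.
\bibitem{L19} J.B. Lasserre, Connecting optimization with spectral analysis
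of tri-diagonal matrices, arXiv:1907.09784.
\bibitem{NSV} F. Nazarov, M. Sodin and A. Volberg, The geometric
Kannan--Lov\'asz--Simonovits lemma, dimension-free estimates for volumes of
sublevel sets of polynomials, and distribution of zeroes of random analytic
functions, arXiv:math/0108212.
\bibitem{Pis} G. Pisier, Probabilistic methods in the geometry of Banach
spaces, in \emph{Probability and Analysis}, Lecture Notes in Math. 1206,
Springer, 1986.
\bibitem{SL21} L. Slot and M. Laurent, Near-optimal analysis of Lasserre's
univariate measure-based bounds for multivariate polynomial optimization,
\emph{Math. Program.} 188 (2021), 443--460.
\bibitem{SL22} L. Slot and M. Laurent, Improved convergence analysis of
Lasserre's measure-based upper bounds for polynomial minimization on compact
sets, \emph{Math. Program.} 193 (2022), 831--871.
\bibitem{SW} L. Slot and M. Wiedmer, Nonconvergence of a sum-of-squares
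hierarchy for global polynomial optimization based on push-forward measures,
arXiv:2404.09710.
\bibitem{Slud} E.V. Slud, The moment problem for polynomial forms in normal
random variables, \emph{Ann. Probab.} 21 (1993), 2200--2214.
\bibitem{Z} G. Zhao, Stochastic operator algebras: intrinsic cumulant
geometry, arXiv:2606.29292.
\end{thebibliography}
\end{document}
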